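# SAME MEMORY, SMALLER LOG LOSS: THE QUANTUM GAP IS OPEN AND DENSE

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate can show that a qubit fits one target better than every two-state hidden Markov model. It does not show whether that target is unusual. We prove that, for log loss per symbol, such a gap is topologically typical. For every $d\ge2$, the stationary binary sources on which a $d$-dimensional quantum instrument strictly beats every $d$-state edge-emitting hidden Markov model form an open dense set in the weak topology. The mechanism is that coherence can give signed weight to a hidden path when a second path emits the same symbols. At a fixed horizon the analogous statement fails. For each $d\ge2$ and every sufficiently long horizon, there is a nonempty open set of targets whose best quantum fits in total variation are all classical, and another for relative entropy. For two states, total-variation ties at strictly positive classical fits have measure zero. We give no lower bound on the size of the generic gap.

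## 1 Introduction

When a quantum generator beats all classical generators of the same size, what have we learned about the target? Anonymous (2027) certify such a comparison between one qubit and all two-state hidden Markov models (HMMs), for an acoustic event law and six designed constructions. We ask how large the set of targets with a gap is.

The inclusion of classical models among quantum ones does not settle this. Coherence must be both created and detected before it changes any probability. An optimal HMM may also lack the transitions that either step needs. A classical optimum can therefore remain optimal in the quantum class, even after the target is perturbed.

We give two answers. For stationary binary sources and log loss per symbol, the gap is strict on an open dense set at every memory budget $d\ge2$ (Theorem 1). No assumption is made on the competing HMMs. For laws of one sufficiently large fixed length, ties occupy an open set, in total variation as well as relative entropy (Theorem 5). On these targets no certificate of a gap can exist.

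The first proof studies pairs of hidden paths with equal outputs. A dense family of sources forces every optimal HMM into one of two combinatorial types. For each type, quantum optimality imposes more linear conditions on the source than the classical parameters can absorb.

## 2 Stationary sources and the memory comparison

A *source* is a stationary law on binary sequences. Sources converge when every word probability converges. This weak topology is compact and metrizable.

A $d$-state HMM is a pair of nonnegative $d\times d$ matrices with $(B_0+B_1)\mathbf 1=\mathbf 1$. An *instrument* is a pair of completely positive maps $\mathcal M_0,\mathcal M_1$ on complex $d\times d$ matrices whose sum preserves trace. Write $B_w=B_{w_1}\cdots B_{w_n}$ and $\mathcal M_w=\mathcal M_{w_n}\cdots\mathcal M_{w_1}$. With arbitrary initial states, the laws $\pi B_w\mathbf 1$ and $\operatorname{Tr}\mathcal M_w(\rho_0)$ form compact classes $\mathcal H_d^{(n)}\subseteq\mathcal Q_d^{(n)}$.

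The log loss per symbol is
$$\mathcal L(p,\mathcal M)=\lim_{n\to\infty}-\frac1n\,\mathbb E_p\log\operatorname{Tr}\mathcal M_{w_1\cdots w_n}(I).\tag{1}$$
Every full-rank initial state achieves this rate, and no initial state improves it. Let $C_d(p)$ and $Q_d(p)$ be its minima over HMMs and instruments.

**Theorem 1 (generic memory gap).** For every $d\ge2$, the set $\{p:Q_d(p)<C_d(p)\}$ is open and dense. Hence a dense $G_\delta$ set of sources has a strict gap at all budgets $d\ge2$ simultaneously. For every source, with length-$n$ marginal $p_n$,
$$\min_{q\in\mathcal H_d^{(n)}}\mathrm{KL}(p_n\|q)-\min_{q\in\mathcal Q_d^{(n)}}\mathrm{KL}(p_n\|q)=n\,[C_d(p)-Q_d(p)]+O_d(\log n).$$

Strictly positive Markov chains of finite order are dense among sources. For each $d\ge2$, those with a strict gap are therefore dense as well.

Periodic sources make the loss algebraic. Let $\mu_w$ be uniform on the shifts of $w^\infty$, and let $r(\cdot)$ denote spectral radius. For a finite or countable *periodic mixture* $p=\sum_w\lambda_w\mu_w$,
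$$\mathcal L(p,\mathcal M)=-\sum_w\frac{\lambda_w}{|w|}\log r(\mathcal M_w).\tag{2}$$
For a finite mixture and completely positive maps that need not preserve trace, with $r(\mathcal M_0+\mathcal M_1)>0$,
$$Q_d(p)\le\log r(\mathcal M_0+\mathcal M_1)-\sum_w\frac{\lambda_w}{|w|}\log r(\mathcal M_w).\tag{3}$$
Appendix A proves (2), (3), the continuity of $C_d$ and $Q_d$, and the last statement of Theorem 1. Continuity gives openness, so it remains to prove density.

## 3 A gap from pairs of hidden paths

### 3.1 Coherence follows two paths with the same output

Write
$$\mathcal M_y(\rho)_{bb'}=\sum_{a,a'}\Gamma_y(ab,a'b')\,\rho_{aa'}.$$
Complete positivity means $\Gamma_y\succeq0$ (Choi, 1975). An HMM has diagonal $\Gamma_y$, with entries $B_y(a,b)$. Call $(a,y,b)$ an *edge* if that entry is positive.

Small Hermitian weights between edges preserve positivity. We may also join an edge to a non-edge with a small weight $\epsilon$, provided we add $K\epsilon^2$ to the non-edge's diagonal entry. A Schur complement gives positivity for a large constant $K$. Thus one missing transition can be used at first order, with either sign.

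The *pair graph* has an arrow $(a,a')\to(b,b')$ labelled $y$ when $(a,y,b)$ and $(a',y,b')$ are edges. Its *mirror* exchanges the two coordinates. An arrow leaving the diagonal is a *fork*, and one entering it is a *merge*. A *pair cycle* is a closed walk avoiding the diagonal.

For an HMM $B$, abbreviate $r(w)=r(B_w)$. We call $B$:

- *admissible* if $B_0+B_1$ is irreducible and $r(w)>0$ for every word;
- *interfering* if some pair cycle can reach, or be reached from, the diagonal;
- *local* if it has no pair cycle.

These properties depend only on the edge set. For an admissible local machine put $R=d^2$ and
$$f(x)=r(0^Rx)/r(0)^R,\qquad \kappa(B)=\operatorname{rank}\,[f(u1v)]_{u,v}.$$
Call it *memoryless* if $f(uv)=f(u)f(v)$ for all $u,v$. Both $\kappa$ and this condition are semialgebraic in $B$ (Appendix B.3).

### 3.2 Optimal machines come in two types

A *pattern* is a sequence of words $w(m)=a_1x_1^m\cdots a_kx_k^m$, with each $x_i$ nonempty. A periodic mixture is *rich* if every pattern has a constant $c>0$ such that $\lambda_{w(m)}\ge c/m^2$ for all $m\ge1$.

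Rich sources exist because there are countably many patterns. They are dense: finite mixtures are dense, since $\sum_{|w|=n}p(w)\mu_w\to p$, and adding a small rich component makes them rich.

**Proposition 2 (two types of optimum).** Let $p$ be rich, with $C_d(p)<C_{d-1}(p)$. Every HMM attaining $C_d(p)$ is admissible. It is either interfering, or local and not memoryless.

*Proof sketch.* A machine of neither type has parallel families of paths that never communicate. If they perform differently, rare resets improve the loss. If they tie, reweighting one edge improves it. Appendix B gives the complete proof.

### 3.3 Each type has an unused direction

A function $\chi$ on nonempty words is a *free direction* at $B$ if $\sum_w\lambda_w\chi(w)=0$ for every finite periodic mixture at which $B$ attains $Q_d$. Put $F_w(B)=|w|^{-1}\log r(B_w)$.

**Proposition 3 (free directions).** Let $B$ be admissible.

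(a) If $B$ is interfering, it has infinitely many linearly independent free directions.

(b) Suppose $B$ is local and not memoryless. Let $Z$ be a $C^1$ manifold of HMMs through $B$, with constant edge set and constant $\kappa$. Then some free direction is not of the form $w\mapsto dF_w(\xi)$ with $\xi\in T_BZ$.

These directions can be taken from one countable list of families $B\mapsto\chi_B$. Each family is defined and free on a semialgebraic set, and each value $\chi_B(w)$ is semialgebraic in $B$.

*Proof sketch.* In (a), coherence can circle a pair cycle any number of times. In (b), we use real forks and imaginary merges, so the merges cannot detect the coherence created. One further weight connects them and moves the law off the rank-$\kappa$ locus. Appendix C gives both constructions.

### 3.4 Counting the ties

We use standard facts on semialgebraic dimension, choice and stratification (Bochnak et al., 1998).

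*Proof of density in Theorem 1.* Take the least $d\ge2$ such that $Q_d=C_d$ on a nonempty open set $U$. We may shrink $U$ so that $C_d<C_{d-1}$ there. For $d\ge3$, minimality gives $C_d=Q_d\le Q_{d-1}<C_{d-1}$ on a dense open subset. For $d=2$, a first-order Markov chain beats every coin when consecutive symbols are dependent. That condition is open, and mixing with $\mu_{01}$ shows that it is dense.

For a set $Z$ of HMMs, let $T(Z)$ be the sources at which a member of $Z$ attains $Q_d$. This set is closed when $Z$ is compact (Appendix A). We will cover all HMMs by countably many semialgebraic sets $Z$ for which $T(Z)$ contains no nonempty open subset of $U$. Semialgebraic sets are countable unions of compact sets, so this contradicts Baire's theorem.

The first set consists of the machines that fail the conclusion of Proposition 2. Its $T(Z)$ misses every rich source in $U$.

For the remaining sets we count dimensions. Fix a finite word set $W$. Any nonempty open set of sources contains all mixtures whose unnormalized weights $\lambda$ lie in some nonempty open subset of $(0,\infty)^{W'}$, for some finite $W'\supseteq W$. It suffices to confine the weights in $T(Z)$ to a semialgebraic set of dimension below $|W'|$.

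For interfering machines, choose $W$ and $2d^2+1$ listed families. Let $Z$ contain the machines where these families are defined and independent on $W$. Proposition 3(a) shows that such sets cover the admissible interfering machines. Each machine imposes $2d^2+1$ independent linear conditions on $\lambda$, while $\dim Z\le2d^2$. The dimension bound follows.

Split the admissible local machines into finitely many semialgebraic $C^1$ manifolds $Z_0$ with constant edge set and $\kappa$. Choose $W$ and a listed family $\chi$. Let $Z\subseteq Z_0$ be the set where $\chi_B$ is defined and $\chi_B|_W\notin dF_W(T_BZ_0)$, with $F_W=(F_w)_{w\in W}$. By Proposition 3(b), such sets cover all remaining machines.

Given $W'$, choose semialgebraically one machine of $Z$ for each value of $(r(B_w))_{w\in W'}$. By (2), this loses no attainable loss. Split the chosen machines into finitely many manifolds $Y$ on which $F_{W'}$ is an immersion. If $B\in Y$ attains $Q_d$, then $\lambda$ is orthogonal to $dF_{W'}(T_BY)$ and to $\chi_B$. These are $\dim Y+1$ independent conditions, so the weights again have dimension at most $|W'|-1$. □

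## 4 What a fixed horizon retains and loses

Now let the target be any law on $\{0,1\}^n$, as in Anonymous (2027).

### 4.1 Positive two-state fits almost always lose

**Proposition 4 (positive fits).** Fix $n\ge3$. The following holds for Lebesgue-almost every target $p$. If a closest member of $\mathcal H_2^{(n)}$ in total variation has a representation with $\pi,B_0,B_1$ entrywise positive, then a qubit law is strictly closer to $p$.

Initial coherence forces a tied fit to match eight specified word probabilities exactly, and the HMM has only seven parameters. Appendix D.1 gives the proof, including a degenerate case.

### 4.2 Boundary fits can tie on an open set

**Theorem 5 (open sets without a gap).** For every $d\ge2$ and all sufficiently large $n$, there is a nonempty open set of targets outside $\mathcal H_d^{(n)}$ for which every closest member of $\mathcal Q_d^{(n)}$ in total variation belongs to $\mathcal H_d^{(n)}$. The same holds, on another open set, for $\mathrm{KL}(p\|q)$.

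The targets lie near a clock that cycles through $d$ coins with different biases. A nearby quantum model can depart from the clock family only by sometimes losing its phase. One correlation test detects this loss at a rate proportional to the departure. We choose targets that penalize that test. Appendices D.2 and D.3 give the proof.

## 5 Relation to prior work

The closest genericity result is due to Gu et al. (2012). Their quantum generators use less memory *entropy* than the optimal classical predictor whenever that predictor is irreversible. Elliott (2021) studies such compression for non-deterministic HMMs. These results concern exact generation, and lower entropy need not mean lower dimension. Theorem 1 fixes the dimension and compares accuracy.

Yang et al. (2023) prove accuracy advantages at fixed dimension for particular families, against unifilar models. Banchi (2024) and Sundar & Elliott (2026) study approximate compression. Separations from general HMMs are known for constructed examples (Glasser et al., 2019; Budroni et al., 2021; Slim, 2026), and Anonymous (2027) certify them target by target. We know of no earlier theorem that the equal-dimension gap is dense, or that finite-horizon ties have interior.

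Several tools are borrowed. A merge is the irreversibility condition of Gu et al., and pair graphs appear in the overlap calculations of Riechers et al. (2016). The sheets of Appendix B resemble the transition classes of Allahbakhshi & Quas (2013). The normalization behind (3) is standard and is used by Yang et al. The basis choice in Appendix D.2 adapts the tangent-space gauge for matrix product states (Haegeman et al., 2011).

## 6 Discussion

Under log loss per symbol, every stationary binary source is arbitrarily close to one with a strict quantum gap. What distinguishes a source is therefore the size of its gap, which our argument does not bound from below.

Theorem 1 is topological and makes no claim about a probability distribution on sources. It allows general complex instruments, a larger class than the real ansatz of Anonymous (2027). We have not computed the horizon required in Theorem 5, so it does not decide whether open ties occur at eight symbols.

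## A Continuity and periodic losses

Put $N(w)=\operatorname{Tr}\mathcal M_w(I)\le d$. Since $\mathcal M_u(I)\preceq N(u)I$, we have $N(uv)\le N(u)N(v)$. The limit in (1) therefore exists and equals the supremum over $n$. It is jointly lower semicontinuous, so the minima $C_d,Q_d$ are attained and lower semicontinuous.

Add resets:
$$\mathcal M^\eta_y(\rho)=(1-\eta)\mathcal M_y(\rho)+\frac{\eta}{2d}\operatorname{Tr}(\rho)\,I.$$
This sends HMMs to HMMs. It gives $N^\eta>0$, $N^\eta(w)\ge(1-\eta)^{|w|}N(w)$, and $N^\eta(uyv)\ge\frac{\eta}{2d}N^\eta(u)N^\eta(v)$. Hence
$$(n+1)\,\mathcal L(p,\mathcal M^\eta)\le\log(2d/\eta)-\mathbb E_p\log N^\eta(w_1\cdots w_n).\tag{A.1}$$
The right side is continuous in $p$. With $\eta=1/n$, it is at most $O_d(\log n)-\mathbb E_p\log N(w_1\cdots w_n)$. Taking $\mathcal M$ optimal at a given source proves upper semicontinuity there. Continuity of $Q_d$ and lower semicontinuity of $\mathcal L$ then show that $T(Z)$ is closed for compact $Z$.

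Every initial state gives $q\le N$, so (A.1) bounds the best length-$n$ classical loss below by $nC_d-O_d(\log n)$. The uniform initial state gives the upper bound $nC_d+\log d$. The same holds for $Q_d$, proving the last statement of Theorem 1.

For $p=\mu_w$, equation (2) is Gelfand's formula. For mixtures, apply monotone convergence along $n=2^k$.

To prove (3), let $\mathcal T=\mathcal M_0+\mathcal M_1$ and $t>r(\mathcal T)$. The matrix $S=\sum_{k\ge0}t^{-k}\mathcal T^{*k}(I)$ is positive definite and satisfies $\mathcal T^*(S)\preceq tS$. The maps
$$\rho\mapsto t^{-1}S^{1/2}\mathcal M_y(S^{-1/2}\rho S^{-1/2})S^{1/2}$$
thus have a trace-nonincreasing sum. Adding a completely positive map completes them to an instrument without decreasing any $N(w)$. Apply (2) and let $t\downarrow r(\mathcal T)$.

## B Optimal machines for rich sources

This appendix proves Proposition 2. Let $B$ attain $C_d(p)$ under its hypotheses. The loss is finite and every $\lambda_w$ is positive, so every $r(w)$ is positive.

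### B.1 Three consequences of optimality

**Switching has no exponential cost.** Every pattern satisfies
$$\limsup_{m}r(w(m))^{1/m}\ge\prod_i r(x_i).\tag{B.1}$$
Otherwise add resets at rate $\eta=m^{-3}$. Each component's loss rises by at most $2\eta$.

Now read every $a_i$, and the first and last copy of every $x_i$, using resets. Between them use the largest entry of $B_{x_i}^{m-2}$, which is at least $r(x_i)^{m-2}/d$. Closing the path gives, for some constant $K$,
$$r(B^\eta_{w(m)})\ge(1-\eta)^{|w(m)|}(\eta/2d)^{K}\prod_i r(x_i)^m.$$
For large $m$ the loss on $\mu_{w(m)}$ thus falls by a positive constant. Its weight $c/m^2$ makes this gain exceed $2m^{-3}$, contradicting optimality.

**The machine is irreducible.** The radius $r(w)$ is the maximum of the radii on the strongly connected components of $B_0+B_1$. If each component $J$ fell short on some word $x_J$, the pattern $\prod_Jx_J^m$ would violate (B.1). Hence one component attains $r(w)$ for all $w$. Completing its rows gives an HMM with no larger loss. Since $C_d(p)<C_{d-1}(p)$, it contains all $d$ states.

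**For $w=0$ and $w=0^m1$, the eigenvalue $r(w)$ is simple.** Otherwise two irreducible classes $S,S'$ of $B_w$ have radius $r(w)$. Take a path labelled $w$ from $S$ to $S$, and multiply its last edge by $e^t$. That edge's label occurs only once in $w$, so the block on $S'$ is unchanged. The radius on $S$ has positive derivative. Thus $F_w$ has a corner at $t=0$.

The spectral radius is log-convex when all entries are log-convex or zero (Kingman, 1961). Every $F_v$ is therefore convex in $t$, and it is also 1-Lipschitz. So $\Phi(t)=\sum_v\lambda_vF_v$ satisfies $\Phi(t)+\Phi(-t)-2\Phi(0)\ge c|t|$ near zero. Normalizing by the Perron root and vector gives an HMM with loss $\log r(B_0^t+B_1^t)-\Phi(t)$. Its first term is smooth by irreducibility. One of $\pm t$ therefore lowers the loss, a contradiction.

### B.2 Without interference there is only one sheet

Assume $B$ is not interfering, and put $D=d!$. A *sheet* of a nonempty word $x$ is an irreducible class of $B_x^D$ with positive radius. Each sheet is primitive. It is *dominant* if its radius is $r(x)^D$.

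States in two different sheets of $x$ lie on closed paths with a common label $x^{Dj}$. These paths never meet, since otherwise the sheets would coincide. They form a pair cycle, and so:

(∗) Two equally labelled paths cannot share their first state and end in different sheets of $x$. Nor can they begin in different sheets and share their last state.

For sheets $S$ of $x$ and $S'$ of $x'$, write $S\xrightarrow{a}S'$ if some path labelled $x^{Dj}a\,x'^{Dj}$ joins them. By primitivity, its endpoints can then be chosen freely for all large $j$. By (∗), this relation is a partial injection.

For any words $x_1,a_2,x_2,\dots,a_l,x_l$ with each $x_i$ nonempty, there are dominant sheets $S_i$ of $x_i$ with
$$S_1\xrightarrow{a_2}S_2\to\cdots\xrightarrow{a_l}S_l.\tag{B.2}$$
Indeed, deleting the dominant sheets lowers the radius of $B_{x_i}^D$. If every path labelled $x_1^{Dm}a_2x_2^{Dm}\cdots$ avoided them in some block, (B.1) would fail.

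Since $r(0)$ is simple, the dominant sheets of $0$ are the cyclic classes $P_s$, $s\in\mathbb Z_k$, of one class of $B_0$. They satisfy $P_s\xrightarrow{0^t}P_{s+t}$.

Fix $a,x,b$. The chains $P_s\xrightarrow aS\xrightarrow bP_{s'}$ through dominant sheets of $x$ define a partial injection of $\mathbb Z_k$. **It is defined everywhere.** Otherwise, before each application we could rotate a surviving point to a place where it is undefined. After $k$ rounds nothing would survive, contradicting (B.2).

By irreducibility, any sheet $S$ of any word satisfies $P_0\xrightarrow aS$ for some $a$. The image of $P_0$ is unique, so every sheet is dominant.

Next we show $k=1$. The relation $\xrightarrow1$ is a permutation $\nu$ of $\mathbb Z_k$. Take $j$ large, and then $m\ge2Dj$ such that $s\mapsto\nu(s)+m$ has a fixed point. If $k\ge2$, this permutation has at least two cycles. Each gives an irreducible class with positive radius for the word $0^{Dj}10^{m-Dj}$, and (∗) makes these classes distinct. Both attain the spectral radius because all sheets are dominant. This word is a rotation of $0^m1$, contradicting simplicity.

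Thus $0$ has a single sheet $P$. Given sheets $S,S'$ of $x$, choose $P\xrightarrow aS$ and $S'\xrightarrow bP$. There is a chain $P\xrightarrow aS''\xrightarrow bP$, and partial injectivity gives $S=S''=S'$.

Finally, a pair cycle labelled $x$ would start at two states of this unique primitive sheet. It could then reach the diagonal, contrary to assumption. Hence $B$ is local.

### B.3 Local machines

Consider any admissible local machine. Two equally labelled paths of length at least $R=d^2$ must meet. Exchanging their tails at the first meeting, as in Lindström (1973), cancels every $2\times2$ minor. So $B_z$ has rank one for $|z|\ge R$. It follows that $r(w)$ is the only nonzero eigenvalue of $B_w$, and it is simple.

Write $r_0=r(0)$ and $B_0^R=r_0^R\,\beta\alpha$, where the column $\beta$ and row $\alpha$ are nonnegative and $\alpha\beta=1$. Then
$$f(x)=\alpha B_x\beta>0.$$
The ranks of $[f(uv)]$ and $[f(u1v)]$ are decided by words of length below $d$. This proves the semialgebraicity claimed in Section 3.1.

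If the machine is memoryless, then $r(w)=\lim_k f(w^k)^{1/k}=f(w)$. Also $f(0)+f(1)\le1$, because its $n$th power equals $\alpha(B_0+B_1)^n\beta$. By (2), a coin does at least as well on every periodic mixture. This is excluded by $C_d(p)<C_{d-1}(p)$, which completes Proposition 2. □

## C Constructing free directions

This appendix proves Proposition 3. For a perturbation of $B_w$, possibly with added dimensions, let $\bar r$ be the mean of the eigenvalues that tend to $r(w)$. It is analytic in the perturbation, real for our perturbations, and at most the spectral radius. The spectral radius of $\mathcal M_0+\mathcal M_1$ is also analytic. It is an eigenvalue of this positive map, so it continues the simple eigenvalue $1$.

Suppose $\mathcal M^\epsilon$ is completely positive for small $\epsilon$ of both signs and has the spectral radii of $B$ at $\epsilon=0$. If $B$ attains $Q_d$, then (3) is an equality at zero. Hence
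$$w\mapsto\partial_\epsilon\Big[|w|^{-1}\log\bar r(\mathcal M^\epsilon_w)-\log r(\mathcal M^\epsilon_0+\mathcal M^\epsilon_1)\Big]_{\epsilon=0}\tag{C.1}$$
is a free direction.

### C.1 Interfering machines

Suppose a pair cycle is reached from the diagonal. The other case follows by reversing arrows.

Identify mirror images in the pair graph. Follow an infinite walk that leaves some $(i,i)$ and stays off the diagonal, stopping at its first repeated vertex $\{s,s'\}$. This gives a simple path labelled $a$, followed by a simple cycle labelled $h$. Give all their arrows the small real weight $g$.

Choose an edge $(s,y,j)$. Give $\Gamma_y(sj,s'j)$ and its mirror the weight $\epsilon$, with the second-order correction of Section 3.1. At $\epsilon=0$ no merge has weight. The maps are then block triangular with a small extra block, so (C.1) applies.

The excursions from the diagonal have labels $x_m=ah^my$, with two mirror copies for each $m\ge0$. One coordinate of each excursion is a genuine path $\gamma_m$ of $B$ from $i$ to $j$.

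Let $B^{m,\epsilon}$ be $B$ with an added path from $i$ to $j$ through fresh states. Its label is $x_m$, its first edge has weight $\epsilon$, and its other edges have weight one. Define $\chi_m$ by formula (C.1) for these matrices. Its values are expressed through spectral projections, so they are semialgebraic in $B$.

The terms linear in $\epsilon$ in the operator trace of $(\mathcal M_w)^k$ are the closed walks with exactly one excursion. At $\epsilon=0$ we therefore have
$$\partial_\epsilon\log\det(1-z\mathcal M_w)=2\sum_m g^{|x_m|-1}\,\partial_\epsilon\log\det(1-zB^{m,\epsilon}_w).$$
This holds coefficientwise in $g$ for small $z$, and hence as an identity of rational functions of $z$. The same identity holds for the sums of the two symbol maps. A fixed contour integral recovers $\partial_\epsilon\bar r$ from these functions. Thus (C.1) equals $2\sum_mg^{|x_m|-1}\chi_m$. It is free for every small $g$, so each $\chi_m$ is free.

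It remains to prove independence. Up to an additive constant, $\chi_m(w)$ equals $\sigma_m(w)=|w|^{-1}\partial_\epsilon\log\bar r(B_w^{m,\epsilon})$. This vanishes unless $x_m$ occurs in $w^\infty$.

The added path is parallel to $\gamma_m$, so it merges no irreducible classes of $B_w$. Consequently $\bar r$ averages the radii of the classes attaining $r(w)$, each nondecreasing in $\epsilon\ge0$. We get $\sigma_m(w)>0$ whenever a path labelled $w$ between states of such a class contains $\gamma_m$.

Choose a word $z$ absent from $h^\infty$. By admissibility, some path $\gamma$ contains both $\gamma_m$ and a subpath labelled $z$. The total weight of length-$n$ paths avoiding $\gamma$ tends to zero, by irreducibility. On the other hand,
$$\sum_{|w|=n}r(w)\ge\frac1d\operatorname{Tr}(B_0+B_1)^n\not\to0,$$
and $r(w)$ is at most the total weight of the $w$-paths between states of a class attaining it. Some such path therefore contains $\gamma$.

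For its label $w$, we have $\sigma_m(w)>0$. Since every long window of $w^\infty$ contains $z$, we also have $\sigma_{m'}(w)=0$ for all large $m'$. A subsequence of the $\sigma_m$ is thus triangular. The $\chi_m$ span an infinite-dimensional space, proving (a).

### C.2 Local machines

**Undetected coherence.** Give every mirror pair of distinct arrows its own small real variable, and write $g$ for all these variables. Use the variable itself as the weight, except on merges, where we use $\pm\mathrm i$ times it.

Split the Hermitian matrices into diagonal, real off-diagonal and imaginary off-diagonal parts. Forks create only the real part, and merges detect only the imaginary part. The maps $\mathcal M^g_y$ are therefore block triangular. Products of $R$ maps vanish on the two extra diagonal blocks, because $B$ is local. All nonzero eigenvalues, for every word and for the sum, are thus those of $B$.

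It follows that $(\mathcal M_0^g)^R=r_0^R\,\rho\,E(\cdot)$ for a matrix $\rho$ and a functional $E$. Put $\rho_u=\mathcal M^g_u(\rho)$ and $E_v=E\circ\mathcal M^g_v$, and write $E_v(\tau)=\sum E_v(b,b')\tau_{bb'}$. The matrix $\rho_u$ is real with diagonal $\alpha B_u$. The matrix $E_v$ has diagonal $B_v\beta$ and is imaginary elsewhere.

Define the real functions $\phi_{aa'}(u)=\rho_u(a,a')$ and $\psi_{bb'}(v)=\zeta E_v(b,b')$, where $\zeta=1$ if $b=b'$ and $\zeta=-\mathrm i$ otherwise. Both are polynomials in $g$.

For $a\ne a'$, the terms of $\phi_{aa'}$ correspond to walks that leave the diagonal and end at $(a,a')$ without returning. Distinct walks have distinct monomials, since there are no pair cycles. A walk labelled $x$ from $(i,i)$ has coefficient
$$u\mapsto\begin{cases}r_0^{-R}(\alpha B_{u'})_i&\text{if }0^Ru=u'x,\\0&\text{otherwise.}\end{cases}\tag{C.2}$$
The functions $\psi_{bb'}$ have the reversed description, up to signs.

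**Choosing an edge.** Let $\mathcal A$ be the span of the functions $u\mapsto f(u1v)$, and $\mathcal B$ the span of the functions $v\mapsto f(u1v)$. Call a state $a$ *left-trivial* if all coefficients of every $\phi_{aa'}$ lie in $\mathcal A$. Define *right-trivial* using $\psi_{bb'}$ and $\mathcal B$. We claim that some edge $(a,1,b)$ has $a$ not left-trivial and $b$ not right-trivial.

Suppose not. Since $f(u1v)>0$ always, either every $\alpha B_u$ is positive at a left-trivial state, or every $B_v\beta$ is positive at a right-trivial state. By symmetry assume the former. We show that $u\mapsto(\alpha B_u)_{a'}$ lies in $\mathcal A$ for every $a'$. For left-trivial $a'$, this function is $\phi_{a'a'}$.

Otherwise take any path labelled $0^Ru$ ending at $a'$. Within its last $R$ steps it meets an equally labelled path ending at a left-trivial state. Let $\gamma$ be its shortest suffix whose first state has an equally labelled path to a left-trivial state. By minimality, that second path meets $\gamma$ only at its start.

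The contribution of all paths ending in $\gamma$ is then a multiple of a coefficient (C.2) lying in $\mathcal A$. Being such a minimal suffix depends only on $\gamma$. These finitely many suffixes partition the paths, so their contributions sum to $(\alpha B_u)_{a'}$, as required.

Every function $u\mapsto f(uv)$ now lies in $\mathcal A$. Iterating, it lies in the span of the functions $u\mapsto f(u1^Rv')$, which is one-dimensional. Thus $f$ is multiplicative, contrary to hypothesis. This proves the claim.

**Leaving the rank locus.** For this edge choose $a',b'$ and small rational $g$ with
$$\phi=\phi_{aa'}\notin\mathcal A,\qquad\psi=\psi_{bb'}\notin\mathcal B.$$
Each condition fails only on a proper algebraic set of $g$. Add $\epsilon\zeta$ to $\Gamma_1(ab,a'b')$ and $\epsilon\bar\zeta$ to its mirror entry, with the second-order correction if needed.

Let $\chi$ be the free direction (C.1). There are countably many such constructions. Each is semialgebraic in $B$ wherever the weights $g$ leave both $\Gamma_y$ positive definite on the edges. The derivative of $r(\mathcal M_{0^Rx})$ is $2r_0^RG(x)$, where
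$$G(x)=\sum_{x=u1v}\phi(u)\psi(v).$$

Suppose $\chi$ is the derivative of $F$ along a curve $B^t$ in $Z$, with associated functions $f_t$. Evaluating at the words $0$ and $0^Rx$ gives, for a constant $c$,
$$2G(x)=\partial_t\big[e^{ct|x|}f_t(x)\big]_{t=0}.$$
All matrices $[e^{ct|u1v|}f_t(u1v)]$ have rank $\kappa$. The derivative of a constant-rank matrix vanishes between its left and right kernels. Extending functions linearly to finite combinations $X,Y$ of words, we obtain
$$f(X1\,\cdot)=0\ \text{ and }\ f(\cdot\,1Y)=0\quad\Longrightarrow\quad G(X1Y)=0.\tag{C.3}$$

Since $\phi\notin\mathcal A$, some $X$ has $f(X1\,\cdot)=0$ and $\phi(X)\ne0$. For $|z|\ge2R$, the function $u\mapsto\phi(uz)$ is a multiple of $u\mapsto f(uz)$. Indeed, the first $R$ letters fix the diagonal up to scale, and the remaining letters erase earlier coherence. So $\phi(X1z)=0$ for all long $z$.

If $\phi(X1z)\neq0$ for some $z$, replace $X$ by $X1z$ for a longest such $z$. We then have $f(X1\,\cdot)=0$, $\phi(X)\neq0$, and $\phi(X1z)=0$ for every $z$. Choose $Y$ symmetrically. Only the displayed symbol $1$ now contributes to $G(X1Y)$, so
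$$G(X1Y)=\phi(X)\psi(Y)\ne0.$$
This contradicts (C.3) and proves (b). □

## D Fixed horizons

### D.1 Proof of Proposition 4

Positive two-state HMMs have seven parameters $\theta$. By Sard's theorem, almost every $p$ has three properties:

- it lies outside $\mathcal H_2^{(n)}$;
- it agrees with no i.i.d. law on four words;
- for each proper word set $J$, $p|_J$ is a regular value of $\theta\mapsto q_\theta|_J$.

Suppose a positive $q=q_\theta$ is also a best qubit fit. Let $J=\{w:q(w)=p(w)\}$, so $|J|\le7$.

Take any smooth family of qubit laws $q_{\theta,\epsilon}$ with $q_{\theta,0}=q_\theta$. Lagrange multipliers give a vector $\sigma$, equal to $\operatorname{sign}(p-q)$ off $J$, that is orthogonal to all partial derivatives. Regularity shows that the $\theta$-derivatives alone determine $\sigma$. Moving one coordinate of $J$ in either direction shows $|\sigma|\le1$. Both signs occur off $J$, so $c=\langle\sigma,q\rangle$ satisfies $|c|<1$.

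Fix a symbol $h$. Give the initial state off-diagonal entries $\epsilon$. Set $\Gamma_h(11,22)=g$ and $\Gamma_y(1j,2j)=g_{yj}$, with equal mirror entries. Take these weights small and real with $\sum g_{yj}=0$, which preserves trace. Let $\nu_{m,y,j}$ be the law that prints $h^my$ and then continues from state $j$. Then
$$\partial_\epsilon q=2\sum_{m<n}g^m\sum_{y,j}g_{yj}\,\nu_{m,y,j}.$$
Hence $\langle\sigma,\nu_{m,y,j}\rangle$ does not depend on $(y,j)$. Now $q$ is a mixture of the $\nu_{0,y,j}$, and for $m\le n-2$ each $\nu_{m,h,j}$ is a mixture of the $\nu_{m+1,y,k}$. All these inner products therefore equal $c$.

If the two states have different emission probabilities, $m=n-2$ gives $\sigma=c$ on all eight words $h^{n-2}yz$. They must lie in $J$, which is impossible. Otherwise $q$ is i.i.d., and $m=n-1$ puts the four words $h^{n-1}y$ in $J$. This was also excluded. □

### D.2 Quantum models near a clock

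Index time from zero. Let $f_e$ be the law of independent symbols with $\Pr(w_t=0)=e_{t\bmod d}$, a $d$-state HMM law. Fix distinct $e^*_s\in(0,1)$, put $f^*=f_{e^*}$, and assume $n\ge d^2+d$.

**Exact models.** Linear models of dimensions $d^2$ and $d$ that agree through length $d^2+d-1$ agree forever (see Anonymous, 2027, Appendix B.3). In a quantum model of $f^*$, the state $\rho_t=(\mathcal M_0+\mathcal M_1)^t\rho_0$ therefore generates the clock shifted by $t$.

The $d$ shifted infinite laws are mutually singular, so states at different phases are orthogonal. Hence $\rho_t=|t\rangle\langle t|$ in some orthonormal basis indexed by $\mathbb Z_d$. Every Kraus operator then maps $|s\rangle$ to a multiple of $|s+1\rangle$.

**Nearby models.** In a given basis, split each of the at most $2d^2$ Kraus operators as $K_k=D_k+E_k$, where $D_k$ keeps the entries $(s+1,s)$. Put
$$u_t=1-\langle t|\rho_t|t\rangle,\qquad\Delta_E=\sum_k\|E_k\|_{\mathrm{HS}}^2,\qquad\Delta=u_0+\Delta_E.$$
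Let $e_s$ be the probability of emitting $0$ from $|s\rangle$, and choose the basis minimizing $\Delta$. By compactness and the exact case, $q\to f^*$ forces $\Delta\to0$ and $e\to e^*$.

The matrix $W=\sum_kD_k^*E_k$ has zero diagonal, and trace preservation gives $W+W^*=O(\Delta)$. The map $\mathcal D(A)=\sum_kD_k^*AD_k$ permutes off-diagonal entries and multiplies them by factors of modulus at most
$$\sqrt{e_se_{s'}}+\sqrt{(1-e_s)(1-e_{s'})}<1.$$
We can thus solve $A-\mathcal D(A)=(W-W^*)/2$ with $A$ anti-Hermitian, of zero diagonal and of size $O(\sqrt\Delta)$.

Conjugate the model by $e^A$. This replaces $E_k$ by $E_k+AD_k-D_kA+O(\Delta)$. The new $\Delta$ is at least the old one, by minimality, and at most a constant multiple of it. In the new basis, which we use from now on,
$$W=O(\Delta).\tag{D.1}$$

**The law moves by $O(\Delta)$.** Scale every $E_k$ by $z\in[0,1]$. Writing $\rho_0=LL^*$, scale the rows of $L$ other than row $0$ in the same way. Each word probability has no linear term in $z$, because a single scaled factor leaves a traceless matrix.

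The stacked Kraus operators of each symbol have squared norm at most some fixed $\vartheta<1$. The second derivative in $z$ is therefore $O(n^2\vartheta^n\Delta)$. The value at $z=0$ is within $O(n\vartheta^n\Delta)$ of $f_e(w)$. So, with $C$ independent of $n$,
$$|q(w)-f_e(w)|\le Cn^2\vartheta^n\Delta.\tag{D.2}$$

**Phase errors accumulate.** Expanding $\langle t+1|\rho_{t+1}|t+1\rangle$ gives
$$u_{t+1}=u_t+\sum_k\|E_k|t\rangle\|^2-2\operatorname{Re}\sum_{s\ne t}W_{ts}\,\rho_t(s,t)+O(u_t\Delta).$$
Off-diagonal entries of $\rho_t$ are $O(\sqrt{u_t})$. By (D.1) and induction, at each time $t=\tau d+s$ with $0\le s<d$,
$$u_t\ge u_0+\tau\Delta_E-O_\tau(\Delta^{3/2}).\tag{D.3}$$

**A test detects them.** Define
$$\ell(w)=\frac1d\sum_{s=0}^{d-1}\big(1[w_{\tau d+s}=0]-e_s^*\big)\big(1[w_{\tau d+d+s}=0]-e_s^*\big).$$
The $s$th summand has mean $\operatorname{Tr}(\rho_tO_s)$ for an observable $O_s$, with $t=\tau d+s$. By (D.2) applied over $d+1$ steps, the diagonal entries of $O_s$ are $(e_{s'}-e_s^*)^2+O(\Delta_E)$. Its other entries are $O(\sqrt{\Delta_E})$.

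With positive constants independent of $\tau$, this mean is therefore at least
$$(e_s-e_s^*)^2+c_1u_t-C_1\sqrt{u_t\Delta_E}-C_1\Delta_E\ \ge\ (e_s-e_s^*)^2+\tfrac{c_1}2u_t-C_2\Delta_E.$$
Fix $\tau$ large, take $n\ge(\tau+2)d$, and use (D.3). For all quantum laws $q$ near $f^*$, with $c>0$ independent of $n$,
$$\langle\ell,q-f_e\rangle\ge c\Delta,\qquad\langle\ell,f_e\rangle=\|e-e^*\|^2/d.\tag{D.4}$$
In particular, $\langle\ell,q\rangle>0$ there unless $q=f^*$.

### D.3 Proof of Theorem 5

For relative entropy, take the law $p^0=f^*\cdot(1-\gamma\ell)$ with small $\gamma>0$. By Pinsker's inequality, all its best quantum fits lie where (D.4) applies. The loss is convex in $q$, with gradient $\gamma\ell-1$ at $f^*$. Hence $f^*$ is its unique best fit.

As $p\to p^0$, every best fit $q$ and its associated $f_e$ tend to $f^*$. Convexity, (D.2) and (D.4) give
$$\mathrm{KL}(p\|q)-\mathrm{KL}(p\|f_e)\ge\langle-p/f_e,\,q-f_e\rangle\ge(\gamma c-o(1))\Delta.$$
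Optimality forces $\Delta=0$, so $q=f_e$ for all $p$ near $p^0$.

For total variation, let $V$ be the linear span of $\mathcal Q_d^{(n)}$. Word probabilities are polynomials of degree $n+1$ in $2d^4+d^2$ real variables, so $\dim V\le(n+2)^{3d^4}$. Since $|\ell|\le1$, the polytope
$$\{\sigma\in[-1,1]^{2^n}:\sigma+\ell\perp V\}$$
is nonempty. Choose a vertex $\sigma$. It equals $\pm1$ outside a set $J$ of at most $\dim V$ words.

For large $n$, the mass $f^*(J)$ is small while $\langle\sigma,f^*\rangle=0$, so both signs occur off $J$. Choose a law $p^0$ close to $f^*$, equal to it on $J$, with $\operatorname{sign}(p^0-f^*)=\sigma$ elsewhere. Its best fits are close to $f^*$, and
$$\|p^0-q\|_1\ge\langle\sigma,p^0-q\rangle=\|p^0-f^*\|_1+\langle\ell,q\rangle.$$
Thus $f^*$ is again the unique best fit.

For $p$ near $p^0$ and any best fit $q$, both $p-q$ and $p-f_e$ have signs $\sigma$ off $J$. Therefore
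$$\|p-q\|_1-\|p-f_e\|_1\ge\langle\ell,q-f_e\rangle-2\sum_{w\in J}|q(w)-f_e(w)|\ge\big(c-2C|J|n^2\vartheta^n\big)\Delta.$$
The coefficient is positive for large $n$, so $q=f_e$.

Finally, $\mathcal H_d^{(n)}$ is closed and nowhere dense for large $n$. Removing it from the two open sets completes the proof. □
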